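\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\sK}{\mathsf{K}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\Kc}{\mathsf{K}_{\mathrm{c}}}
\newcommand{\Nr}{\mathsf{N}_{\mathrm{r}}}
\newcommand{\Rd}{\mathsf{R}_{\mathrm{dec}}}
\newcommand{\Fq}{\mathbb{F}_{\mathsf{q}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
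\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{On the Order-Optimal Tradeoff for Decentralized Linearly Separable Computation With Many Datasets and Long Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized linearly separable computation, each of $\sN$ workers computes $\sM$ out of $\sK$ messages, and must recover $\Kc$ linear combinations of all the messages from its own results and the broadcasts of any $\Nr$ workers. Chen, Cheng, Huang and Wu found the optimal communication cost for a common demand, the minimum $\sM$ and the cyclic data assignment. They left open larger $\sM$, and demands that differ across workers. We treat both questions and optimize over all assignments. Let $r=\sN\sM/\sK$ be an integer with $\sN-\Nr<r\le\sN/2$. For random demands over a large field, the optimal cost is within universal constant factors of $\sN\Kc(\lambda-1)$ with $\lambda=(1+\sM/\Kc)^{1/r}$ when every worker has its own demand, and of $\Kc\lambda$ with $\lambda=(\sK/\Kc)^{1/r}$ when the demand is common. We assume sufficiently long messages, $\sK\ge\binom{\sN}{r}$, and $\sN\ge c_0r\lambda\ln\lambda$ for a universal $c_0$. The scheme is linear and works for every demand over every finite field, and the converse covers nonlinear schemes. In particular, any $\sK\times\sK$ linear transform whose outputs are divided evenly among the workers can be computed at cost $O(\sK\ln(1+r)/r)$. For a random transform this order is optimal, while the cyclic assignment and scalar linear codes both need $\Omega(\sK)$. The scheme represents messages as truncated polynomials and aligns the demands by derivations.
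\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
Distributed computing systems replicate data for two reasons. Replication protects against stragglers \cite{GC}, and it gives the workers side information that allows one transmission to serve several of them. In coded distributed computing \cite{CDC}, placing each dataset at $r$ workers reduces the communication cost by a factor of $r$. The basic form of this gain relies on each intermediate value being wanted by one worker and known to the others served by the same transmission.

In linearly separable computation \cite{Wan1}, the task consists of $\Kc$ dense linear combinations of $\sK$ messages, so every output depends on every message. With a central master, the tradeoff between computation and communication has been studied under the cyclic assignment \cite{Wan1,Wan2,Huang} and under an arbitrary given assignment \cite{Zhang}. Namboodiri et al.\ \cite{Namboodiri1} optimize the assignment for linear schemes without stragglers or message splitting. The multi-user versions in \cite{Khalesi,Namboodiri2} allow different demands, but their receivers have no side information.

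Chen, Cheng, Huang and Wu \cite{Chen} introduced the decentralized problem, in which the workers are also the receivers. For a common demand and the minimum computation cost, they showed that the optimal cost under the cyclic assignment is $\Nr\min\{\Kc,\sK/\sN\}$, and that side information brings no benefit when $\Kc\le\sK\Nr/\sN$. They proposed two further problems: the tradeoff for larger computation costs, and different demands at different workers. Behind both lies the question of whether replication yields a multicasting gain when the demands are dense.

The closest results on this question concern a server that knows all the data. Wan et al.\ \cite{WanCache} give caching schemes for general linear demands. Yao and Jafar \cite{YaoJafar} consider many users, each knowing $\sM$ \emph{generic linear combinations} of the data. For $\sK\ge\Kc+\sM$ and fields of growing extension degree, they obtain the optimal broadcast cost $\sK\Kc/(\Kc+\sM)$. That result does not apply here, because a worker's side information is uncoded and no node knows all the messages.

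We answer the question when the datasets are numerous and the messages long. Throughout, $r=\sN\sM/\sK$ is an integer with $\sN-\Nr<r\le\sN/2$, and the achievability results assume $\sK\ge\binom{\sN}{r}$. Lower bounds are for random demands over a large field. Our contributions are as follows.

\begin{itemize}
\item For individual demands, the optimal cost over all assignments is $\Theta(\sN\Kc(\lambda-1))$ with $\lambda=(1+\sM/\Kc)^{1/r}$, provided that $\sN\ge c_0r\lambda\ln\lambda$. For a square transform ($\sN\Kc=\sK$) this last condition is unnecessary, and the cost is $\Theta(\sK\ln(1+r)/r)$. Dense demands therefore keep the multicasting gain $r$ up to a logarithmic factor, and this factor is unavoidable.

\item For a common demand, the optimal cost is $\Theta(\Kc\lambda)$ with $\lambda=(\sK/\Kc)^{1/r}$, under the same condition on $\sN$. It is $(1+o(1))\Kc$ if $\ln(\sN\sK/\Kc)=o(r)$ and $\Kc\le\sK-\sM$.

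\item All hidden constants are universal. In particular, they do not depend on the number of stragglers, and the results hold at the minimum computation cost $r=\sN-\Nr+1$. The same copies of the data thus provide both straggler tolerance and the multicasting gain.
\end{itemize}

The construction draws on several earlier ideas. The assignment is the subset placement of \cite{MAN,CDC}. Indexing signal dimensions by monomials comes from asymptotic interference alignment \cite{CJ}, which is applied to linear computation in \cite{YaoJafar,Sun}. Those works form monomials in given coefficients. Our variables are formal, and the demands enter through derivations. Computing with commutators is familiar from \cite{Barrington}, and very long messages are used to amortize arbitrary functions in \cite{AA}. Straggler protection uses Reed--Solomon parities and gradient coding \cite{GC,Halbawi}. The converse combines a cut argument as in \cite{Wan1,YaoJafar} with random sampling as in \cite{KT}. To our knowledge, Lemmas \ref{lem:split} and \ref{lem:align} and the recursions built on them are new.

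\emph{Notations:} We write $[n]=\{1,\dots,n\}$, and $p$ denotes the characteristic of $\Fq$. For weights $w_n$ and a set $\cT$, we write $w(\cT)=\sum_{n\in\cT}w_n$. The constants $c_0,c_1,\dots$, and those in $O$, $\Omega$ and $\Theta$, depend on no system parameter.

\section{System Model and Problem Formulation}
\label{Sec:Model}
We use the $(\sK,\sN,\Nr,\Kc,\sM)$ model of \cite{Chen}, with a free assignment and possibly different demands. Dataset $D_k$ yields a message $W_k\in\Fq^{1\times\sL}$, and the $\sK$ messages are independent and uniform. Worker $n$ wants $\mathbf F_n[W_1;\dots;W_{\sK}]$, where $\mathbf F_n\in\Fq^{\Kc\times\sK}$ and $1\le\Kc\le\sK$. We consider two cases.
\begin{itemize}
\item \emph{Individual demands:} the $\mathbf F_n$ are arbitrary, and $\mathbf F:=[\mathbf F_1;\dots;\mathbf F_{\sN}]$.
\item \emph{Common demand:} $\mathbf F_1=\dots=\mathbf F_{\sN}=:\mathbf F$.
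\end{itemize}
The demand is \emph{generic} if every square submatrix of $\mathbf F$ is nonsingular. By the Schwartz--Zippel lemma, a uniformly random $\mathbf F$ is generic with probability tending to $1$ as $\sq\to\infty$.

\subsubsection{Data Assignment Phase}
Worker $n$ receives the datasets indexed by $\cZ_n\subseteq[\sK]$, where $|\cZ_n|\le\sM$. The number $\sM$ is the \emph{computation cost}. Put
\begin{equation}
r:=\sN\sM/\sK,\qquad s:=\sN-\Nr,\qquad \sQ:=\sN\Kc .
\end{equation}
We assume throughout that $r$ is an integer and $s+1\le r\le\sN/2$. The minimum computation cost is the case $r=s+1$.

\subsubsection{Computing Phase}
The demands are revealed. Worker $n$ computes its \emph{local messages} $\{W_k:k\in\cZ_n\}$ and broadcasts a function $X_n\in\Fq^{\mathsf T_n}$ of them.

\subsubsection{Decoding Phase}
For every $\cA\subseteq[\sN]$ with $|\cA|=\Nr$, each worker must recover its demand from its local messages and $\{X_i:i\in\cA\}$. A scheme is \emph{valid} if, for every $\cA$, the probability that some worker errs is less than $1/2$. Its \emph{communication cost} is
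\begin{equation}
\sR:=\max_{|\cA|=\Nr}\ \sum_{n\in\cA}\mathsf T_n/\sL .
\end{equation}
For a given demand, $\sR^*$ is the infimum of $\sR$ over all assignments, all $\sL$ and all valid schemes. The converse therefore allows errors and assignments that depend on the demand. Our schemes use neither.

\emph{Benchmark Schemes:} The \emph{cyclic assignment}, defined when $\sN$ divides $\sK$, gives worker $n$ the datasets whose indices are congruent to one of $n,\dots,n+r-1$ modulo $\sN$. A \emph{scalar linear} scheme is a zero-error scheme with $\sL=1$ and linear encoders and decoders, possibly applied to longer messages symbol by symbol. The scheme proposed in \cite{Chen} is scalar linear and uses the cyclic assignment.

\section{Main Results}
\label{Sec:Results}
Define
\begin{align}
\lambda&:=(1+\sM/\Kc)^{1/r}, & \Rd&:=\sN\Kc(\lambda-1) &&\text{for individual demands},\label{eq:ind}\\
\lambda&:=(\sK/\Kc)^{1/r}, & \Rd&:=\Kc\lambda &&\text{for a common demand}.\label{eq:com}
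\end{align}

\begin{Theorem}\label{thm:ach}
There are universal constants $c_0,c_1\ge1$ with the following property. If
\begin{equation}\label{eq:cond}
\sK\ge\binom{\sN}{r}\qquad\text{and}\qquad \sN\ge c_0\,r\lambda\ln\lambda,
\end{equation}
then there is an assignment such that, for every finite field and every demand, some zero-error linear scheme with finite $\sL$ has $\sR\le c_1\Rd$.
\end{Theorem}
\begin{proof}
See Section \ref{Sec:Scheme}. We first construct a short vector that would satisfy all workers if it were made public. The workers then compute this vector jointly, in a way that tolerates stragglers.
\end{proof}

\begin{Theorem}[Optimality]\label{thm:conv}
Suppose that the demand is generic, and that $\lambda<160$ or $\sN\ge r\lambda\ln\lambda$. Then $\sR^*\ge\Rd/1280$. Hence, under \eqref{eq:cond}, every generic demand has $\sR^*=\Theta(\Rd)$.
\end{Theorem}
\begin{proof}
See Appendix \ref{app:conv}.
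\end{proof}

\begin{Corollary}[Square transforms]\label{cor:square}
Consider individual demands with $\sN\Kc=\sK\ge\binom{\sN}{r}$. Every demand has $\sR^*=O(\sK\ln(1+r)/r)$, and every generic demand has
\begin{equation}
\sR^*=\Theta\Big(\sK\,\frac{\ln(1+r)}{r}\Big).
\end{equation}
\end{Corollary}
\begin{proof}
Here $\sM/\Kc=r$, so $\lambda=(1+r)^{1/r}\le2$ and $\ln\lambda\le\lambda-1\le2\ln\lambda$. Theorem \ref{thm:conv} gives the lower bound. Since $r\lambda\ln\lambda\le2\ln(1+\sN)$, Theorem \ref{thm:ach} applies once $\sN$ exceeds a universal constant. For smaller $\sN$, the value of $r$ is bounded, and broadcasting all local messages costs at most $r\sK$.
\end{proof}

Neither benchmark can obtain this gain.

\begin{Proposition}\label{prop:bench}
For individual demands, $\sR\ge\min\{\sK,\sN\Kc\}/8$ holds
\begin{enumerate}
\item for every generic demand and every valid scheme with the cyclic assignment;
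\item for every scalar linear scheme with any assignment, except on a fraction of demands that vanishes as $\sq\to\infty$.
\end{enumerate}
\end{Proposition}
\begin{proof}
See Appendix \ref{app:conv}.
\end{proof}

\begin{Remark}
For a generic square transform, decoders that use only the transmissions need $\sR\ge\sK$, since the outputs determine all messages. The unbounded gain in Corollary \ref{cor:square} thus comes from side information. More generally, when $\ln(1+\sM/\Kc)\le r$, the value in \eqref{eq:ind} is
\[
\Rd=\Theta\Big(\sK\,\frac{\Kc}{\sM}\,\ln\Big(1+\frac{\sM}{\Kc}\Big)\Big).
\]
This exceeds the cost $\sK\Kc/(\Kc+\sM)$ for generic coded side information \cite{YaoJafar} by a factor $\Theta(\ln(2+\sM/\Kc))$.
\end{Remark}

For a common demand and large $r$, we can also identify the leading constant.

\begin{Theorem}\label{thm:sharp}
For every $\epsilon>0$ there is $\delta>0$ such that, if $\sK\ge\binom{\sN}{r}$ and $\ln(2\sN\sK/\Kc)\le\delta r$, then every generic common demand has
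\begin{equation}
\min\{\Kc,\sK-\sM\}\le\sR^*\le(1+\epsilon)\Kc .
\end{equation}
The upper bound holds for every common demand.
\end{Theorem}
\begin{proof}
See Section \ref{Sec:Scheme} for the upper bound and Appendix \ref{app:conv} for the lower bound.
\end{proof}

\begin{Remark}
Take a common demand, the minimum computation cost, $\Kc=\sK/\sN$, $\sK\ge\binom{\sN}{r}$ and $\sN\to\infty$. The cyclic optimum of \cite{Chen} is $\Nr\Kc$. With $s\ge1$ stragglers, the optimum over all assignments is $\Theta(\sN^{1/(s+1)}\Kc)$. If $s/\ln\sN\to\infty$, it is $(1+o(1))\Kc$.
\end{Remark}

\begin{Remark}
Some upper bound on $\lambda$ is needed for $\sR^*=\Theta(\Rd)$ to hold. For example, gradient coding serves a common demand at cost $\Nr\Kc$, however large $\lambda$ is. We have not optimized the constants. The message length $\sL$ in our scheme is very large and depends on $p$, so the results describe fundamental limits and do not give a practical code.
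\end{Remark}

\section{Achievable Distributed Computing Scheme}
\label{Sec:Scheme}
We use truncated polynomial rings
\begin{equation}\label{eq:ring}
\cR=\Fq[y_1,\dots,y_m]/(y_1^p,\dots,y_m^p).
\end{equation}
An element of $\cR$ is a list of $p^m$ field symbols. The partial derivatives are well defined on $\cR$, because $y_i^p$ has derivative zero in characteristic $p$. For any $g_1,\dots,g_m\in\cR$, the map $\Delta=\sum_ig_i\,\partial/\partial y_i$ is $\Fq$-linear and satisfies
\begin{equation}\label{eq:leibniz}
\Delta(y_if)=y_i\,\Delta f+g_if\qquad\text{for all } f\in\cR .
\end{equation}
The following example shows how \eqref{eq:leibniz} saves communication.

\begin{Example}\label{ex}
($\sK=400$, $\sN=\Nr=40$, $\Kc=9$, $\sM=20$, common demand.)

\emph{Data Assignment Phase:} Index the datasets by $(a,b)\in[20]^2$. There are $20$ row workers and $20$ column workers. Dataset $(a,b)$ goes to row worker $a$ and column worker $b$.

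\emph{Computing Phase:} Write the nine demanded combinations as $F_{ii'}=\sum_{a,b}g^{ii'}_{ab}W_{ab}$, where $i,i'\in[3]$. Let $\sL=p^{60}$, and regard each message as an element of the ring \eqref{eq:ring} in the $60$ variables $y_{bi'}$. Put $\Delta_{ai}=\sum_{b,i'}g^{ii'}_{ab}\,\partial/\partial y_{bi'}$. Row worker $a$ and column worker $b$ send, respectively,
\[
P_{ai'}=\sum_by_{bi'}W_{ab}\quad(i'\in[3]),\qquad P'_{bi}=\sum_a\Delta_{ai}W_{ab}\quad(i\in[3]).
\]

\emph{Decoding Phase:} By \eqref{eq:leibniz}, every worker obtains
\[
\sum_a\Delta_{ai}P_{ai'}-\sum_by_{bi'}P'_{bi}=\sum_{a,b}g^{ii'}_{ab}W_{ab}=F_{ii'} .
\]

\emph{Performance:} The cost is $120$ for every demand. Under the cyclic assignment, two adjacent workers are the only holders of ten datasets. For a generic demand, they must together send at least $9\sL$ symbols (Lemma \ref{lem:cut}), so the cost is at least $180$.
\end{Example}

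We now describe the general scheme, starting with three conventions.

A \emph{signal} is a vector whose entries are fixed $\Fq$-linear functions of the message symbols. Its \emph{size} is its length divided by $\sL$. A worker \emph{knows} a signal if it is a linear function of that worker's local messages. ``Linear'' means $\Fq$-linear unless stated otherwise.

To \emph{repeat $c$ times} is to replace $\sL$ by $c\sL$ and apply everything constructed so far to each of the $c$ parts of the messages. Sizes do not change. Each entry of a signal becomes an element of $\Fq^c$, and linear relations between signals keep the same coefficients. For suitable $c$, we may therefore take the entries in a ring \eqref{eq:ring} or in an extension field. Afterwards we again regard all signals as vectors over $\Fq$. Every existence statement below allows finitely many repetitions.

For $j\ge0$, a \emph{$j$-grid} is a family $V=(V_a)_{a\in[\sN]^j}$ of signals of equal length, called blocks, such that every worker occurring in the tuple $a$ knows $V_a$. Its size is the total size of its blocks. Two $j$-grids can be concatenated block by block. Grouping blocks turns a $j$-grid into a $j'$-grid of the same size, for any $j'\le j$. A $1$-grid specifies one transmission for each worker.

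\emph{Data Assignment Phase:} We spread the datasets almost evenly over all $r$-sets of workers. The next lemma is proved in Appendix \ref{app:assign}.

\begin{Lemma}\label{lem:assign}
If $\sK\ge\binom{\sN}{r}$, there is an assignment with $\sM$ datasets per worker and $r$ workers per dataset under which the message symbols, padded with zeros, form an $r$-grid of size at most $2\sK$.
\end{Lemma}

Fix this assignment and call the grid the \emph{message grid}. Every signal is a linear function of it.

\emph{Computing Phase:} The construction rests on two operations on grids, both established in Appendix \ref{app:ops}. The first generalizes Example \ref{ex}.

\begin{Lemma}[Splitting]\label{lem:split}
Let $V$ be a $(j_1+j_2)$-grid of size at most $v$, and let $B$ be a linear function of $V$ of size at most $h$. If $v_1,v_2>0$ and $v_1v_2>hv$, then $B$ is a linear function of a $j_1$-grid of size less than $v_1$ together with a $j_2$-grid of size less than $v_2$.
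\end{Lemma}

The second operation uses side information. It removes a third of the grid, at the price of $\kappa$ indices and a public signal whose size is a fraction $1/\kappa$ of the total demand.

\begin{Lemma}[Alignment]\label{lem:align}
Let $V$ be a $j$-grid of size at most $v$, and let $1\le\kappa\le j$ be an integer. Let $O_1,\dots,O_{\sN}$ be linear functions of $V$, each of size at most $h/\sN$. Then there are a $(j-\kappa)$-grid $V'$ of size at most $2v/3$ and a signal $B$ of size at most $h/\kappa$, both linear functions of $V$, such that for every $n$,
\[
O_n=O_n'+(\text{a linear function of $B$})+(\text{a signal known to worker $n$}),
\]
where $O'_n$ is a linear function of $V'$.
\end{Lemma}

Call a signal $B$ a \emph{bulletin} for $O_1,\dots,O_{\sN}$ if each $O_n$ is a linear function of $B$ and the local messages of worker $n$. Iterating Lemma \ref{lem:align} alone gives the next bound with a squared logarithm. Alternating it with Lemma \ref{lem:split} removes the square, as shown in Appendix \ref{app:bulletin}.

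\begin{Proposition}\label{prop:bulletin}
There is a universal $c_2\ge1$ with the following property. If $O_1,\dots,O_{\sN}$ each have size at most $h/\sN$ and are linear functions of an $r$-grid of size at most $v$, then they have a bulletin of size at most
\[
c_2\,\frac hr\,\ln\Big(1+\frac{rv}{h}\Big).
\]
\end{Proposition}

In general no worker knows the bulletin, so it must be computed jointly. A signal is \emph{delivered at rate $t$} if every worker sends a signal of size at most $t$ that it knows, and the given signal is a linear function of any $\Nr$ of these transmissions. The following is proved in Appendix \ref{app:deliver}.

\begin{Proposition}\label{prop:deliver}
Let $B$ be a signal of size at most $h$, and let $\Lambda\ge1$ satisfy $h\Lambda^r\ge2\sK$.
\begin{enumerate}
\item If $\sN\ge60s\Lambda$, then $B$ can be delivered at rate $67h\Lambda/\sN$.
\item For each $\epsilon\in(0,1/2]$ there is $\delta\in(0,1]$, depending only on $\epsilon$, such that if $\ln(\sN\Lambda^r)\le\delta r$, then $B$ can be delivered at rate $(1+5\epsilon)h/\Nr$.
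\item There are universal $c_0,c_3\ge1$ such that if $\sN\ge c_0r\Lambda\ln\Lambda$, then $B$ can be delivered at rate $c_3h\Lambda/\sN$.
\end{enumerate}
\end{Proposition}

For a common demand, let $B$ be the demanded vector and put $h=2\Kc$. Then $h\lambda^r=2\sK$.

For individual demands, put $x=\sM/\Kc=r\sK/\sQ$, so that $\lambda^r=1+x$. Apply Proposition \ref{prop:bulletin} to the message grid, with $2\sK$ and $2\sQ$ as the two size bounds. This gives a bulletin of size at most $2c_2\sQ\ln\lambda$. The list of all demanded vectors is also a bulletin. The shorter of the two, $B$, has size at most
\[
h:=2\sQ\min\{1,c_2\ln\lambda\}.
\]
Since $x\le1+x$ and $x\le(1+x)\ln(1+x)$, we have $h\lambda^r\ge2\sQ x/r=2\sK$.

In both cases the workers deliver $B$ by part 3 of Proposition \ref{prop:deliver}, with $\Lambda=\lambda$.

\emph{Decoding Phase:} Every worker has the $\Nr$ transmissions indexed by $\cA$, including its own if it belongs to $\cA$. It recovers $B$, and then obtains its demand from $B$ and its local messages. All steps are exact linear identities.

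\emph{Performance:} The cost is at most $c_3h\lambda$. For a common demand this equals $2c_3\Rd$. For individual demands, the inequality $\lambda\min\{1,\ln\lambda\}\le e(\lambda-1)$ bounds it by $2ec_2c_3\Rd$. This proves Theorem \ref{thm:ach}.

For the upper bound in Theorem \ref{thm:sharp}, apply part 2 of Proposition \ref{prop:deliver} to the common demand, with $h=\Kc$, $\Lambda^r=2\sK/\Kc$, and $\min\{\epsilon/5,1/2\}$ in place of $\epsilon$.

\section{Conclusion}
\label{Sec:Conclusion}
Under \eqref{eq:cond} and with long messages, we determined the tradeoff between computation and communication over all assignments up to universal constants, for generic individual and common demands. Uncoded side information gives a multicasting gain of order $r/\ln(1+r)$ for dense square transforms, even when $r-1$ workers may straggle. The exact cost remains open in general, as do the cases where \eqref{eq:cond} fails or $r>\sN/2$. It would also be useful to know the shortest message length that permits an unbounded gain. Proposition \ref{prop:bench} shows that, for linear schemes over large fields, length one is not enough.

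\appendices

\section{Proof of Lemma \ref{lem:assign}}
\label{app:assign}
Write $\sK=m\binom{\sN}{r}+\sK'$ with $m\ge1$ and $0\le\sK'<\binom{\sN}{r}$. Give $m$ datasets to every $r$-set of workers, and one more to each of $\sK'$ distinct $r$-sets. Choose these sets to minimize $\sum_nd_n^2$, where $d_n$ is the number of chosen sets containing $n$.

Suppose that $d_n\ge d_{n'}+2$. Then more chosen sets contain $n$ without $n'$ than contain $n'$ without $n$. So in one of them we can replace $n$ by $n'$ and obtain a set not yet chosen, which decreases the sum. Hence the loads of the workers differ by at most one. Their average is the integer $\sM$, so they all equal $\sM$.

Now draw $a$ uniformly from $[\sN]^r$, and draw $\cS$ uniformly from the $r$-sets containing all entries of $a$. By symmetry, $\cS$ is uniform. After a repetition, we can split every message held by $\cS$ into parts of sizes $\Pr(a\mid\cS)$, $a\in[\sN]^r$. Put the part labeled $a$ into $V_a$. Every worker occurring in $a$ knows $V_a$, and the size of $V_a$ is at most
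\[
(m+1)\sum_{\cS}\Pr(a\mid\cS)=(m+1)\binom{\sN}{r}\sN^{-r}\le2\sK\sN^{-r}.
\]
Padding all blocks to the length of the longest completes the proof.

\section{Proofs of Lemmas \ref{lem:split} and \ref{lem:align}}
\label{app:ops}

\subsection{Proof of Lemma \ref{lem:split}}
Let $\mu$ be the block length of $V$ and $b$ the length of $B$; we may assume that both are positive. We have $b\mu\sN^{j_1+j_2}\le hv\sL^2<v_1v_2\sL^2$. Hence there are positive rationals $t_1,t_2$ with
\[
t_1t_2\ge b\mu,\qquad t_1\sN^{j_1}<v_1\sL,\qquad t_2\sN^{j_2}<v_2\sL .
\]
These inequalities survive a common scaling of $t_1,t_2,b,\mu,\sL$. So, after a repetition, we may take $t_1,t_2$ to be integers.

Repeat $\mu$ more times. The messages now have length $\mu\sL$, each block has $\mu^2$ entries, and $B$ has $b\mu\le t_1t_2$ entries. Label the entries of $V$ as $V_{\alpha\beta}$, with $\alpha\in[\sN]^{j_1}\times[\mu]$ and $\beta\in[\sN]^{j_2}\times[\mu]$. Every worker occurring in $\alpha$ or $\beta$ knows $V_{\alpha\beta}$. Pad $B$ with zeros and write
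\[
B_{ii'}=\sum_{\alpha,\beta}g^{ii'}_{\alpha\beta}V_{\alpha\beta},\qquad i\in[t_2],\ i'\in[t_1],\quad g^{ii'}_{\alpha\beta}\in\Fq .
\]
Repeat again, so that the entries lie in the ring \eqref{eq:ring} with variables $y_{\beta i'}$. Define
\[
\Delta_{\alpha i}=\sum_{\beta,i'}g^{ii'}_{\alpha\beta}\frac{\partial}{\partial y_{\beta i'}},\qquad
P_{\alpha i'}=\sum_\beta y_{\beta i'}V_{\alpha\beta},\qquad
P'_{\beta i}=\sum_\alpha\Delta_{\alpha i}V_{\alpha\beta}.
\]
The workers in $\alpha$ know $P_{\alpha i'}$, so $P$ is a $j_1$-grid of size $\sN^{j_1}\mu t_1/(\mu\sL)<v_1$. Likewise, $P'$ is a $j_2$-grid of size less than $v_2$. By \eqref{eq:leibniz},
\[
B_{ii'}=\sum_\alpha\Delta_{\alpha i}P_{\alpha i'}-\sum_\beta y_{\beta i'}P'_{\beta i},
\]
which proves the lemma.

\subsection{Proof of Lemma \ref{lem:align}}
For $\kappa=1$, take $B=(O_1,\dots,O_{\sN})$ and let $V'$ be empty. Assume from now on that $\kappa\ge2$.

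\emph{Step 1: Labeling.} Let $\cU=[\sN]\times[\kappa]$, and say that worker $n$ \emph{owns} the elements $(n,i)$. Put $\cU_1=[\sN]\times\{\kappa\}$ and $\cU_0=\cU\setminus\cU_1$. Let $\mu$ be the block length of $V$. Pad the $O_n$ to equal length and repeat $\kappa^\kappa$ times.

We can then label the entries of $V$ as $V^\beta_a$, with $a\in\cU^\kappa$ and $\beta\in[\sN]^{j-\kappa}\times[\mu]$. The entry $V^\beta_a$ is known to the owners of $a_1,\dots,a_\kappa$ and to the workers occurring in $\beta$. Similarly, we arrange the demanded entries into vectors $O^\gamma=(O^\gamma_z)_{z\in\cU}$, with $\gamma$ in a finite set, so that $O_n$ consists of the $O^\gamma_z$ with $z$ owned by $n$.

Repeat again, so that the entries lie in the ring $\cR$ with variables $y_{uw}$, $u\in\cU_0$, $w\in\cU_1$. Each $O^\gamma_z$ is a combination of the $V^\beta_a$ with coefficients in $\Fq$. In particular, it is an $\cR$-linear function of them.

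\emph{Step 2: The smaller grid.} Define an invertible $\cR$-linear map $\Phi$ on $\cR^{\cU}$ by
\[
(\Phi x)_u=x_u+\sum_{w\in\cU_1}y_{uw}x_w\quad(u\in\cU_0),\qquad(\Phi x)_w=x_w\quad(w\in\cU_1).
\]
Apply it in each of the $\kappa$ positions to obtain $\widetilde V^\beta=\Phi^{\otimes\kappa}V^\beta$. The workers in $\beta$ know all of $\widetilde V^\beta$.

Call $a\in\cU^\kappa$ \emph{single} if exactly one of its entries is in $\cU_1$. The fraction of single tuples is $(1-1/\kappa)^{\kappa-1}\ge1/e>1/3$. Let $V'$ consist of the $\widetilde V^\beta_a$ with $a$ not single. This is a $(j-\kappa)$-grid of size at most $2v/3$.

Since $\Phi^{\otimes\kappa}$ is invertible over $\cR$, there are $g^\gamma_{u,\beta,a}\in\cR$ such that
\begin{equation}\label{eq:expand}
(\Phi O^\gamma)_u=\sum_{\beta,a}g^\gamma_{u,\beta,a}\widetilde V^\beta_a\qquad(u\in\cU_0).
\end{equation}
We must eliminate the terms with $a$ single.

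\emph{Step 3: Local terms.} A \emph{line} is a triple $\ell=(\beta,i,a')$ with $i\in[\kappa]$ and $a'\in\cU_0^{\kappa-1}$. For $z\in\cU$, let $\ell(z)\in\cU^\kappa$ be the tuple obtained by inserting $z$ into $a'$ at position $i$. Apply $\Phi$ to $V^\beta$ in every position except $i$, and let $x^\ell_z$ be the resulting entry at $\ell(z)$. The vector $x^\ell\in\cR^{\cU}$ has three properties.
\begin{itemize}
\item The entry $x^\ell_z$ involves only those $V^\beta_a$ with $a_i=z$. So the owner of $z$ knows it.
\item For $u\in\cU_0$, the value $(\Phi x^\ell)_u=\widetilde V^\beta_{\ell(u)}$ is an entry of $V'$.
\item For $w\in\cU_1$, we have $x^\ell_w=\widetilde V^\beta_{\ell(w)}$. Every $(\beta,a)$ with $a$ single arises from exactly one pair $(\ell,w)$.
\end{itemize}
For each $\gamma$ and each line $\ell=(\beta,i,a')$, define
\[
\Delta^{\gamma,\ell}=\sum_{u\in\cU_0,\,w\in\cU_1}g^\gamma_{u,\beta,\ell(w)}\frac{\partial}{\partial y_{uw}},
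\qquad\text{and put}\qquad
C^\gamma_z=\sum_\ell\Delta^{\gamma,\ell}x^\ell_z .
\]
The owner of $z$ knows $C^\gamma_z$.

\emph{Step 4: Cancellation.} By \eqref{eq:leibniz}, for $u\in\cU_0$,
\[
\Delta^{\gamma,\ell}\big((\Phi x^\ell)_u\big)=\Delta^{\gamma,\ell}x^\ell_u+\sum_{w\in\cU_1}y_{uw}\Delta^{\gamma,\ell}x^\ell_w+\sum_{w\in\cU_1}g^\gamma_{u,\beta,\ell(w)}x^\ell_w .
\]
Sum this over all lines. The first two terms on the right give $(\Phi C^\gamma)_u$, and the third gives exactly the single terms of \eqref{eq:expand}. Therefore
\begin{equation}\label{eq:cancel}
\big(\Phi(O^\gamma+C^\gamma)\big)_u=\sum_{\beta}\ \sum_{a\text{ not single}}g^\gamma_{u,\beta,a}\widetilde V^\beta_a+\sum_\ell\Delta^{\gamma,\ell}\big((\Phi x^\ell)_u\big).
\end{equation}
The right side is a linear function of $V'$, which we denote by $E^\gamma_u$.

Let $B$ consist of the entries $B^\gamma_w=O^\gamma_w+C^\gamma_w$ with $w\in\cU_1$. It is a linear function of $V$. Its size is at most $h/\kappa$, because $|\cU_1|=|\cU|/\kappa$. By \eqref{eq:cancel},
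\[
O^\gamma_u=E^\gamma_u-\sum_{w\in\cU_1}y_{uw}B^\gamma_w-C^\gamma_u\quad(u\in\cU_0),\qquad
O^\gamma_w=B^\gamma_w-C^\gamma_w\quad(w\in\cU_1).
\]
This is the required decomposition.

\section{Proof of Proposition \ref{prop:bulletin}}
\label{app:bulletin}
In this appendix, \emph{demands on a grid} are linear functions $O_1,\dots,O_{\sN}$ of the grid, each of size at most $h/\sN$.

\emph{Step 1: A first bound.} Let $V$ be a $j$-grid of size at most $v$, with $j\ge1$, and let $d\ge1$ be an integer. We claim that demands on $V$ have a bulletin that is a linear function of $V$ and has size at most
\begin{equation}\label{eq:first}
2d^2h/j+(2/3)^dv .
\end{equation}
If $d>j$, use the demands themselves. Otherwise, apply Lemma \ref{lem:align} $d$ times with $\kappa=\lfloor j/d\rfloor\ge j/(2d)$, each time to the grid $V'$ and the demands $O'_n$ produced by the preceding application. The $d$ signals $B$, together with the last grid, form the bulletin.

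\emph{Step 2: A recursion.} For an integer $m\ge1$, call a number $A$ \emph{good for $m$} if the following holds for every power of two $j\ge1$: all demands on a $j$-grid of size at most $2^mh/j$ have a bulletin of size at most $Ah/j$.

For such a grid, \eqref{eq:first} with $d=2m$ gives a bulletin $B$ of size at most
\begin{equation}\label{eq:square}
\big(8m^2+(8/9)^m\big)h/j<9m^2h/j .
\end{equation}
So $9m^2$ is good for $m$. Put $m'=\lceil m/2+\log_2(3m)\rceil$. We claim that
\begin{equation}\label{eq:rec}
A\ge1\text{ is good for }m'\quad\Longrightarrow\quad 2A\text{ is good for }m .
\end{equation}
For $j=1$, the demands themselves suffice. For $j\ge2$, apply Lemma \ref{lem:split} to $B$ with $j_1=j_2=j/2$ and $v_1=v_2=3m2^{m/2}h/j$. Its hypothesis holds by \eqref{eq:square}. Concatenating the two resulting grids gives a $(j/2)$-grid of size at most $2^{m'}h/(j/2)$, of which $B$ is a linear function.

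Since $B$ is a bulletin, $O_n=\mathbf D_nB+C_n$ for some matrix $\mathbf D_n$ and some signal $C_n$ known to worker $n$. The signals $\mathbf D_nB$ are demands on the new grid, so they have a bulletin of size at most $Ah/(j/2)$. That bulletin also serves the $O_n$, which proves \eqref{eq:rec}.

\emph{Step 3: Solving the recursion.} Let $c=9\cdot97^2/7$. We show by induction that $c(m-6\sqrt m)$ is good for every $m\ge49$. Note that $m-6\sqrt m\ge7$ for $m\ge49$, so \eqref{eq:square} settles $49\le m\le97$.

For $m\ge98$, we have $\log_2(6m)\le\sqrt m$. Hence $49\le m/2\le m'\le m/2+\sqrt m<m$, and
\[
2\big(m'-6\sqrt{m'}\big)\le m+2\sqrt m-6\sqrt2\sqrt m\le m-6\sqrt m .
\]
The induction step now follows from \eqref{eq:rec}. Using \eqref{eq:square} for $m<49$, we conclude that $cm$ is good for every $m\ge1$.

\emph{Step 4: Conclusion.} Put $x=rv/h$. If $x\le1$, the grid itself is a bulletin, of size at most $xh/r\le(h/r)\log_2(1+x)$.

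If $x>1$, let $m=\lceil\log_2x\rceil\le2\log_2(1+x)$, and let $j$ be the power of two in $(r/2,r]$. The given grid is a $j$-grid of size at most $2^mh/j$. It therefore admits a bulletin of size at most $cmh/j\le4c(h/r)\log_2(1+x)$. This proves the proposition.

\section{Proof of Proposition \ref{prop:deliver}}
\label{app:deliver}
We first treat delivery without stragglers.

\begin{Lemma}\label{lem:local}
If $B$ has size at most $h$ and $h\Lambda^r\ge2\sK$ for some $\Lambda>0$, then $B$ is a linear function of a $1$-grid of size at most $15h\Lambda$.
\end{Lemma}
\begin{proof}
We maintain the following statement for decreasing $j\ge1$: the signal $B$ is a linear function of a $j$-grid of size less than $9h\Lambda^j$ and a $(j+1)$-grid of size less than $9h\Lambda^{j+1}$. It holds for $j=r$, with the message grid and an empty grid.

Write $B$ as a sum of two signals of size at most $h$, each a linear function of one grid. For a grid of order $i\ge2$, Lemma \ref{lem:split} replaces it by grids of orders $i_1=\lfloor i/2\rfloor$ and $i_2=\lceil i/2\rceil$, with sizes less than $3h\Lambda^{i_1}$ and $3h\Lambda^{i_2}$.

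If $j\ge2$, split both grids. The four new grids have orders $\lfloor j/2\rfloor$ and $\lfloor j/2\rfloor+1$, and both orders occur, so each occurs at most three times. Concatenating grids of equal order gives the statement for $\lfloor j/2\rfloor$. When $j=1$, split only the $2$-grid. The total size is then less than $(9+3+3)h\Lambda$.
\end{proof}

\begin{Lemma}\label{lem:sharp}
For each $\epsilon\in(0,1/2]$ there is $\delta'>0$ with the following property. If $B$ has size at most $h$, $v\ge\max\{h,2\sK\}$ and $\ln(1+rv/h)\le\delta'r$, then $B$ is a linear function of a $1$-grid of size at most $(1+\epsilon)h$.
\end{Lemma}
\begin{proof}
Put $\gamma=\epsilon/30$ and take $\delta'\le\gamma/c_2$. After a repetition, cut $B$ into $\sN$ equal pieces $O_n$. Proposition \ref{prop:bulletin} gives $O_n=\mathbf D_nB'+C_n$, where $B'$ has size at most $\gamma h$ and worker $n$ knows $C_n$. The $C_n$ form a $1$-grid of size at most $h$.

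The hypothesis gives $v/h\le e^{\delta'r}$ and $r\ge(\ln2)/\delta'$. Hence $v\le\gamma h2^r$ if $\delta'$ is small enough in terms of $\epsilon$. By Lemma \ref{lem:local} with $\Lambda=2$, the signal $B'$ is a linear function of a $1$-grid of size at most $30\gamma h=\epsilon h$. Concatenate the two grids.
\end{proof}

The next lemma adds straggler tolerance. Its first part is gradient coding \cite{GC,Halbawi}.

\begin{Lemma}\label{lem:parity}
(a) Every signal of size at most $h$ can be delivered at rate $h$.

(b) Suppose that $B$ is a linear function of a $1$-grid of size at most $u$, and that every signal of size at most $su/\sN$ can be delivered at rate $t$. Then $B$ can be delivered at rate $u/\sN+t$.
\end{Lemma}
\begin{proof}
Repeat so that entries lie in an extension field with distinct elements $\alpha_1,\dots,\alpha_{\sN}$.

(a) Write the signal as $\sum_kB_k$, where $B_k$ is a linear function of $W_k$. Let $\pi_k(z)=\prod_{n:\,k\notin\cZ_n}(z-\alpha_n)$, which is monic of degree $\sN-r<\Nr$. Worker $n$ knows $\sum_k\pi_k(\alpha_n)B_k$ and sends it. Any $\Nr$ of these values determine the polynomial $\sum_k\pi_k(z)B_k$. Its coefficient of $z^{\sN-r}$ is the desired signal.

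(b) Let $(Y_n)$ be the $1$-grid. Worker $n$ sends $Y_n$. In addition, the workers deliver the parity signal $\big(\sum_n\alpha_n^iY_n\big)_{0\le i<s}$, whose size is at most $su/\sN$. The $s$ missing blocks are recovered by solving a Vandermonde system.
\end{proof}

We now prove the three parts of the proposition, by applying Lemma \ref{lem:parity}(b) repeatedly and ending with Lemma \ref{lem:parity}(a).

\emph{Part 1.} For $s=0$, use Lemma \ref{lem:local}. Let $s\ge1$, so that $r\ge2$. Put $h_i=2^{-i}h$ and $\Lambda_i=2^{i/r}\Lambda$, and let $I$ be the least integer $i\ge0$ with $30s\Lambda_i>\sN$.

For $i<I$, a signal of size at most $h_i$ is a linear function of a $1$-grid of size at most $15h_i\Lambda_i$. Its parity signal has size at most $15sh_i\Lambda_i/\sN\le h_{i+1}$. Thus $B$ can be delivered at rate $\sum_{i<I}15h_i\Lambda_i/\sN+h_I$.

The sum is at most $(15h\Lambda/\sN)\sum_{i\ge0}2^{-i/2}\le52h\Lambda/\sN$. Since $30s\Lambda/\sN\le1/2$ and $r-1\ge s$,
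\[
h_I=h\Big(\frac{\Lambda}{\Lambda_I}\Big)^r\le h\Big(\frac{30s\Lambda}{\sN}\Big)^r\le30s2^{-s}\,\frac{h\Lambda}{\sN}\le\frac{15h\Lambda}{\sN}.
\]

\emph{Part 2.} Put $v=h\Lambda^r$ and $\sigma=(1+\epsilon)s/\sN\le3/4$. Let $h_0=h$ and $h_{i+1}=\sigma h_i$, and let $I$ be the least $i$ with $h_i\le\epsilon h/\sN$.

The hypothesis gives $r\le\sN\le e^{\delta r}$ and $\delta r\ge\ln2$. For $i<I$, it also gives $v/h_i\le e^{\delta r}/\epsilon$. Hence
\[
\ln(1+rv/h_i)\le2\delta r+\ln(2/\epsilon)\le\big(2+\log_2(2/\epsilon)\big)\delta r .
\]
For small enough $\delta$, Lemma \ref{lem:sharp} therefore applies to every signal of size at most $h_i$ with $i<I$. The resulting parity signal has size at most $h_{i+1}$. The total rate is at most
\[
\frac{(1+\epsilon)h}{\sN(1-\sigma)}+\frac{\epsilon h}{\sN}\le\Big(\frac{1+\epsilon}{1-\epsilon}+\epsilon\Big)\frac h{\Nr}\le(1+5\epsilon)\frac h{\Nr},
\]
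where we used $\sN(1-\sigma)=\Nr-\epsilon s\ge(1-\epsilon)\Nr$.

\emph{Part 3.} Let $\delta$ be the constant of part 2 for $\epsilon=1/2$, and put $c_0=120/\delta$. If $\sN\ge60s\Lambda$, use part 1. Otherwise $c_0r\Lambda\ln\Lambda\le\sN<60r\Lambda$. It follows that $\ln\Lambda<\delta/2$, that $\Lambda<2$, and that $\sN<120r$.

Choose a universal $r_0$ such that $\ln(120r)\le\delta r/2$ for all $r\ge r_0$. If $r\ge r_0$, part 2 gives rate $3.5h/\Nr\le7h/\sN$. If $r<r_0$, Lemma \ref{lem:parity}(a) gives rate $h\le120r_0h/\sN$. This completes the proof.

\section{Proofs of the Converse Bounds}
\label{app:conv}
Fix an assignment and a valid scheme. Put $\tau_n=\mathsf T_n/\sL$ and $\tau=\sum_n\tau_n$. Averaging over $\cA$ gives
\begin{equation}\label{eq:avg}
\sR\ge\tau\Nr/\sN\ge\tau/2 .
\end{equation}
Let $\cH_k$ be the set of workers holding dataset $k$, and let $r_k=|\cH_k|$, so that $\sum_kr_k\le r\sK$. For $\cT\subseteq[\sN]$, let $\nu(\cT)$ be the number of datasets $k$ with $\cH_k\subseteq\cT$.

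\begin{Lemma}\label{lem:cut}
Let the demand be generic, let $\cT\ne[\sN]$, and let $|\cA|=\Nr$. Then $\tau(\cA\cap\cT)\ge\min\{\nu(\cT),d\}$, where $d=\Kc$ for a common demand and $d=(\sN-|\cT|)\Kc$ for individual demands.
\end{Lemma}
\begin{proof}
Fix the messages with $\cH_k\not\subseteq\cT$ at values for which decoding succeeds with conditional probability greater than $1/2$. This fixes the local messages and the transmissions of all workers outside $\cT$. Their joint output then takes at most $\sq^{\sL\tau(\cA\cap\cT)}$ values.

By genericity, their correct joint output is uniform on $\sq^{\sL\rho}$ values, where $\rho=\min\{\nu(\cT),d\}$. Hence $\sq^{\sL\tau(\cA\cap\cT)-\sL\rho}>1/2$. The exponent is an integer, so it is nonnegative.
\end{proof}

Taking $\cT=[\sN]\setminus\{1\}$ gives $\sR\ge\min\{\sK-\sM,\Kc\}$, which is the lower bound in Theorem \ref{thm:sharp}.

\subsection{Proof of Theorem \ref{thm:conv}}
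By \eqref{eq:avg}, it suffices to show that $\tau\ge\Rd/640$.

\emph{Case 1: $\lambda<160$.} For a common demand, $\sM\le\sK/2$ and the bound just proved give $\tau\ge\Kc/2\ge\Rd/320$.

For individual demands, put $x=\sM/\Kc$, $\eta=\min\{1/4,(\ln\lambda)/6\}$ and $j=\lceil\eta\sN\rceil$. Let $\cT$ be the complement of a uniformly random $j$-set. The function $z\mapsto\binom zj$ is convex and nondecreasing on the nonnegative integers, so
\[
\mathbb E\,\nu(\cT)=\sum_k\frac{\binom{\sN-r_k}{j}}{\binom{\sN}{j}}\ge\sK\prod_{i=0}^{j-1}\Big(1-\frac r{\sN-i}\Big)\ge\sK e^{-3rj/\sN}\ge\frac{e^{-3/2}\,\sK}{\sqrt{1+x}} .
\]
The second inequality uses $r/(\sN-i)\le4r/(3\sN)\le2/3$ and $1-z\ge e^{-2z}$ on $[0,2/3]$. The third uses $j\le\eta\sN+1$ and $r\le\sN/2$.

Since $\sK=\sQ x/r$ and $x/\sqrt{1+x}\ge\ln(1+x)$, some such $\cT$ has $\nu(\cT)\ge e^{-3/2}\sQ\ln\lambda\ge\eta\sQ$. Also $j\Kc\ge\eta\sQ$. Lemma \ref{lem:cut} thus gives $\tau\ge\eta\sQ$.

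Finally, $\eta\ge(\lambda-1)/640$. This is clear if $\eta=1/4$. Otherwise $\lambda<5$, and it follows from $\ln\lambda\ge(\lambda-1)/\lambda$.

\emph{Case 2: $\lambda\ge160$ and $\sN\ge r\lambda\ln\lambda$.} Put $h=\Kc$ for a common demand and $h=\sQ/2$ for individual demands. In both cases
\begin{equation}\label{eq:many}
\sK\ge h(\lambda/2)^r .
\end{equation}
Indeed, $\sK/h$ equals $\lambda^r$ in the first case, and $2(\lambda^r-1)/r\ge\lambda^r/r$ in the second.

We look for a small set of workers that sends little and is the sole holder of many datasets. We have $\tau>0$ by Lemma \ref{lem:cut}. Put $w_n=\tau_n/\tau+1/\sN$ and $\theta=16/\lambda\le1/10$. Call dataset $k$ \emph{light} if $w(\cH_k)\le\theta$. Since $\sum_kw(\cH_k)\le2\sM$, the fraction of datasets that are not light is at most
\[
\xi:=\frac{2\sM}{\sK\theta}=\frac{r\lambda}{8\sN}\le\frac1{8\ln\lambda}\le\frac12 .
\]
So at least $\sK/2$ datasets are light, and their average $r_k$ is at most $r/(1-\xi)\le r(1+2\xi)$.

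Include each worker in $\cT$ independently with probability $\theta$. The event $\cH_k\subseteq\cT$ has probability $\theta^{r_k}$. Independently of it, $w(\cT\setminus\cH_k)\le4\theta$ holds with probability at least $1/2$, by Markov's inequality. For light $k$, these two events imply $w(\cT)\le5\theta$. By Jensen's inequality,
\[
\mathbb E\big[\nu(\cT)\,\mathbf 1\{w(\cT)\le5\theta\}\big]\ge\frac12\sum_{k\text{ light}}\theta^{r_k}\ge\frac{\sK}4\,\theta^{r(1+2\xi)}\ge\frac{\sK}4\Big(\frac8\lambda\Big)^r\ge h .
\]
Here we used $\theta^{2\xi}\ge\lambda^{-2\xi}\ge e^{-1/4}\ge1/2$, and then \eqref{eq:many}.

Hence some $\cT$ has $\nu(\cT)\ge h$ and $w(\cT)\le5\theta\le1/2$. The latter implies $|\cT|\le\sN/2$ and $\tau(\cT)\le80\tau/\lambda$. Lemma \ref{lem:cut} gives $\tau(\cT)\ge h$, so $\tau\ge h\lambda/80\ge\Rd/160$.

\subsection{Proof of Proposition \ref{prop:bench}}
By \eqref{eq:avg}, it suffices to show that $\tau\ge\min\{\sK,\sQ\}/4$.

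Under the cyclic assignment, $j=\lceil\sN/4\rceil$ consecutive workers hold at most $(j+r-1)\sK/\sN\le3\sK/4$ datasets. Apply Lemma \ref{lem:cut} to the set of all other workers.

For the second part we use the counting argument for matrix rigidity \cite{Valiant}; see also \cite{Namboodiri1}. A scalar linear scheme gives $\mathbf F=\mathbf C+\mathbf D\mathbf E$, where $\mathbf D$ is $\sQ\times\tau$, $\mathbf E$ is $\tau\times\sK$, and the rows of $\mathbf C$ belonging to worker $n$ are supported on $\cZ_n$. Let $\tau_0$ be the largest integer strictly below $\sQ(\sK-\sM)/(\sQ+\sK)$. Over all assignments, the number of matrices that have such a form with $\tau\le\tau_0$ is at most
\[
2^{\sN\sK}\,\sq^{\sQ\sM+\tau_0(\sQ+\sK)}\le2^{\sN\sK}\,\sq^{\sQ\sK-1}.
\]
This is a vanishing fraction of all demands. Every other demand has $\tau\ge\sQ(\sK-\sM)/(\sQ+\sK)\ge\min\{\sK,\sQ\}/4$.

\end{document}
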